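# Breaking the Quartic Bound for RNA Structure with Arbitrary Size Penalties on Multiple Loops

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the recurrence for pseudoknot-free RNA secondary structure in which a multiple loop pays an arbitrary function of its number of unpaired bases. Interior loops have energies of the usual nearest-neighbor form, with no limit on size. The best time bound for this recurrence has been $O(n^4)$ since 1986. We reduce it deterministically to $(\min,+)$ matrix multiplication, losing only a factor of $O(\log^2 n)$ and assuming no convexity. The resulting time is $O(n^3\log^2 n)$ for real energies and, using recent fast $(\min,+)$ products, $O(n^{2.9964})$ for polynomially bounded integer energies. We also compute the partition function exactly with $O(n^3)$ arithmetic operations. When the penalty depends on the number of branches as well, we lower the time for the minimum energy from $O(n^5)$ to $O(n^4\log n)$.

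## Introduction

Number the bases of an RNA molecule from $1$ to $n$, and let $C[p,q]$ be the least energy of a pseudoknot-free structure on bases $p,\dots,q$ in which $p$ pairs with $q$. This pair closes a hairpin, an interior loop, or a multiple loop, so

$$C[p,q]=\min\Big\{e_0(p,q),\ \min_{p<p'<q'<q}\big(C[p',q']+e_1(p,q,p',q')\big),\ a(p,q)+F[p,q-1]\Big\},\tag{1}$$

$$F[p,q-1]=\min_{\substack{b\ge2\\ p<p_1<q_1<\dots<p_b<q_b<q}}\Big(g(u)+\sum_{t=1}^{b}\big(C[p_t,q_t]+c(p_t,q_t)\big)\Big).\tag{2}$$

Here $b$ is the number of branches of the multiple loop, and $u=q-p-1-\sum_t(q_t-p_t+1)$ is its number of unpaired bases. The functions $e_0$, $a$, $c$ and $g$ are arbitrary. Energies are real or $+\infty$ and can be evaluated in constant time, and arithmetic has unit cost. Outermost pairs may carry any further additive term, and the optimum for the whole molecule follows from $C$ in time $O(n^2)$. We do not model coaxial stacking between branches.

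An interior loop has sides of lengths $x=p'-p-1$ and $y=q-q'-1$. We assume that the possible pairs $(x,y)$ are divided into a constant number of *regions*, each defined by integer upper and lower bounds on $x$, $y$ and $x-y$. On each region we require

$$e_1(p,q,p',q')=\alpha(p,q)+\beta(p',q')+w(q-p,\,q'-p'),\tag{3}$$

where $\alpha$, $\beta$ and $w$ are arbitrary and may depend on the region. The nearest-neighbor rules [11] have this form. Stacks and special small loops are regions with one point, and the asymmetry penalty is piecewise linear in $x-y=(p'+q')-(p+q)$.

For linear $g$, recurrence 1 can be solved in time $O(n^3)$ [10, 15, 20]. Polymer theory, however, suggests a logarithmic $g$. Waterman and Smith [20] handled general $g$ by adding $u$ as a third index to the table, which takes time $O(n^4)$ and space $O(n^3)$. Eppstein, Galil and Giancarlo [5] used convexity to solve the problem without multiple loops in time $O(n^2\log^2 n)$, for interior loop energies that depend on $x+y$; see also [9]. They remarked that multiple loops with general functions appear to need quartic time. Three decades later, Ward, Datta, Wise and Mathews [19] still needed time $O(n^4)$ for the logarithm. They needed $O(n^5)$ for the model of Aalberts and Nandagopal [1], in which $g$ depends on both $u$ and $b$. We know of no better bounds for general $g$. The known subcubic algorithms [4, 21] concern base pair counting or linear multiple loop energies.

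In this paper we show that a general $g$ costs essentially no more than a linear one. Let $M(n)$ be the time for the $(\min,+)$ product of two $n\times n$ matrices. We solve recurrence 1 deterministically in time $O(M(n)\log^2 n)$. Conversely, computing the table $C$ is as hard as one such product, even for linear $g$. The schoolbook product gives time $O(n^3\log^2 n)$ and space $O(n^2\log n)$. For polynomially bounded integer energies, the recent subcubic products [2, 14] give time $O(n^{2.9964})$, though with enormous constants. This includes the interior loop recurrence of [5] with general weights, for which that paper gives a cubic bound.

The partition function replaces the minimum by a sum of Boltzmann factors. We compute it for arbitrary $g$ with $O(n^3)$ arithmetic operations and $O(n^2)$ space, which are the bounds of McCaskill's algorithm for linear $g$ [12]. That method subtracts, so we also give a randomized approximation that only adds and multiplies. Finally, we find the minimum energy for arbitrary $g(u,b)$ in time $O(nM(n)\log n)$, and we show that a near-cubic bound there would have strong consequences for $(\min,+)$ convolution.

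The main step is to evaluate a $(\min,+)$ polynomial at a strictly triangular matrix in the time of $O(\log^2 n)$ products. The general method of Paterson and Stockmeyer [13] uses $O(\sqrt n)$ products. Several of our tools are known. Meeting long paths with a few hub vertices goes back to Ullman and Yannakakis [16]. We choose hubs deterministically by doubling, as Zwick [22] and Karczmarz and Sankowski [7] do. Our divide and conquer is a variant of Valiant's [17]. The closest work is that of Vassilevska Williams, Xi, Xu and Zwick [18], who use hubs and stacked matrix powers to report a shortest path length for given ends and a given bound on the number of arcs. Their queries take near-linear time, so trying every $u$ for every pair of ends would again be quartic. We avoid this by applying $g$ at the hubs, before the two ends of a path are combined.

## Loops as Paths

Form a directed acyclic graph on the vertices $0,\dots,n$, which stand for the gaps between bases. For each base $p$ there is a *step* $(p-1,p)$ of weight $0$. For each $p<q$ there is a *jump* $(p-1,q)$ of weight $C[p,q]+c(p,q)$. A loop closed by $(p,q)$ is then a path from $p$ to $q-1$, whose steps are its unpaired bases and whose jumps are its branches.

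Thus $F[i,j]$ is the minimum, over paths from $i$ to $j$ with at least two jumps, of the weight of the path plus $g$ of its number of steps. For each region $\rho$, let $E_\rho[i,j]$ be the minimum of

$$C[i'+1,j']+\beta(i'+1,j')+w(j-i+1,\,j'-i'-1)$$

over paths from $i$ to $j$ that consist of $x$ steps, a jump $(i',j')$, and $y$ steps, with $(x,y)\in\rho$. We call $F[i,j]$ and the numbers $E_\rho[i,j]$ the *values* at $(i,j)$. By recurrence 1, the weight of the jump $(i,j)$ follows in constant time from the values at $(i+1,j-1)$.

The weights therefore become known only as the computation proceeds. We first remove this difficulty. A *batch* of size $m$ consists of two disjoint intervals $I$ and $J$ of $m$ vertices each, with $I$ to the left of $J$, and a graph $\Gamma$ on $I\cup J$. This graph contains all arcs within $I$, all arcs within $J$, and some of the arcs from $I$ to $J$. The relevant entries of $C$ are given. To solve the batch is to compute the values at all pairs in $I\times J$, counting only paths in $\Gamma$.

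Call a time bound $B(m)$ *regular* if $B(m)/m^{2+\delta}$ is nondecreasing for some fixed $\delta>0$.

**Lemma 1.** If batches of size $m$ can be solved within a regular time bound $B(m)$, then $C$ can be computed in time $O(B(n))$, using $O(n^2)$ space beyond that for one batch. The same holds with sums and products in place of minima and sums.

Proof: Add bases that cannot pair until the number of vertices is a power of two. Split the vertices into a left and a right half, and treat each half recursively. All jumps within a half are then known. A path from the left half to the right half has exactly one *crossing* arc.

We handle the pairs $(i,j)$ with $i$ on the left and $j$ on the right by a second recursion, on square blocks $I\times J$. We begin with the block of all such pairs.

(1) If the block is a single pair $(i,j)$, compute the weight of the jump $(i,j)$, if there is one. Merge its contribution, as a path of one arc, into the values at $(i,j)$.

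(2) Otherwise cut the block into quadrants and treat them recursively. Take the right half of $I$ before the left half, and for each of these take the left half of $J$ before the right half. After finishing a quadrant $Q$, solve the batch on $I$ and $J$ whose arcs from $I$ to $J$ are those in $Q$. Merge the results into the values at the pairs of $I\times J$ outside $Q$.

Consider distinct pairs $(i,j)$ and $(i',j')$ of the initial block with $i\le i'$ and $j'\le j$. In the smallest block $I\times J$ containing both, they lie in different quadrants, and that of $(i',j')$ comes first. A path from $i$ to $j$ with crossing arc $(i',j')$ has all its vertices in $I\cup J$. It is therefore merged into the values at $(i,j)$ by one batch of this block, before $(i,j)$ is reached, and by no other batch. The only other paths are single arcs, which case 1 handles.

The pair $(i+1,j-1)$, on which the jump $(i,j)$ depends, either lies within one half or is finished before $(i,j)$ is reached. By induction, every value is final when its pair is finished. Since each path is counted exactly once, the argument also applies to sums.

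A block of side $m$ takes time $T_1(m)=4T_1(m/2)+O(B(m))$, which is $O(B(m))$ by regularity. The outer recursion satisfies $T(2m)=2T(m)+T_1(m)$, so the total time is $O(B(n))$. •

## Polynomials of a Matrix

In this section and the next, all matrix products are $(\min,+)$ products. We take $M(n)$ to be a regular bound on the time for a product, together with a *witness* (a minimizing index) for each entry.

Let $X$ be an $n\times n$ matrix with $X[i,j]=+\infty$ for $i\ge j$. We wish to compute the matrix

$$g(X)[i,j]=\min_{0\le u<n}\big(g(u)+X^u[i,j]\big).\tag{4}$$

We set $g(u)=+\infty$ for $u\ge n$. View $X$ as a weighted acyclic graph. A *$u$-path* is a path with $u$ arcs. A $u$-path from $i$ to $j$ is *optimal* if its weight is finite and equal to $X^u[i,j]$.

A set $H$ of vertices is an *$s$-hub set* if, whenever $u\ge s-1$ and $X^u[i,j]$ is finite, some optimal $u$-path from $i$ to $j$ has a member of $H$ among its first $s$ vertices. The set of all vertices is a $1$-hub set.

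**Lemma 2.** Let $H$ be an $s$-hub set. For each $h\in H$ and each $j$ with $X^s[h,j]$ finite, fix an optimal $s$-path from $h$ to $j$. Any set $H'$ that meets all the fixed paths is a $2s$-hub set.

Proof: Let $u\ge 2s-1$ and let $X^u[i,j]$ be finite. Take an optimal $u$-path $v_0,\dots,v_u$ from $i$ to $j$ with $v_t\in H$ for some $t\le s-1$. Then $t+s\le u$. Replace the subpath $v_t,\dots,v_{t+s}$ by the fixed path with the same ends. The result is again an optimal $u$-path, and it has a member of $H'$ at an index at most $t+s\le 2s-1$. •

**Lemma 3.** In time $O(M(n)\log n+n^2\log^2 n)$ we can find, for every power of two $s\le n$, an $s$-hub set $H_s$ of size $O((n/s)\log n)$.

Proof: Compute $X,X^2,X^4,\dots$ by squaring. Their witnesses let us list an optimal $s$-path between given ends in time $O(s)$. Given $H_s$, list the paths of lemma 2. Their total length is $O(|H_s|\,ns)=O(n^2\log n)$.

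Build $H_{2s}$ by repeatedly choosing a vertex that lies on the most paths not yet met. Each path has more than $s$ distinct vertices, so each choice meets at least a fraction $s/n$ of the remaining paths. There are at most $n^2$ paths, so $O((n/s)\log n)$ choices suffice. Keeping a counter and a list of paths for each vertex, the construction of $H_{2s}$ takes time $O(n^2\log n)$. •

Paths with about $s$ arcs thus need only about $n/s$ hubs, and at each hub only about $s$ counts of arcs matter. The pairs of a hub and a count fit into a matrix dimension close to $n$.

**Theorem 1.** For arbitrary $g$ and strictly upper triangular $X$, the matrix $g(X)$ can be computed deterministically in time $O(M(n)\log^2 n)$, using $O(n^2\log n)$ space beyond that for one product.

Proof: For each power of two $s\le n$, define

$$G_s[i,j]=\min_{h\in H_s}\ \min_{0\le t,t'<2s}\big(X^t[i,h]+g(t+t')+X^{t'}[h,j]\big).\tag{5}$$

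Every finite term is $g(u)$ plus the weight of a $u$-path from $i$ to $j$, for $u=t+t'$. Hence $G_s\ge g(X)$ entrywise. Conversely, each $u<n$ satisfies $s-1\le u\le 2s-2$ for one of our values of $s$. If $X^u[i,j]$ is finite, some optimal $u$-path passes through $H_s$, and splitting it there gives $G_s[i,j]\le g(u)+X^u[i,j]$. So $g(X)$ is the entrywise minimum of the matrices $G_s$.

To compute $G_s$, divide $H_s$ into $O(\log n)$ groups of at most $\lceil n/s\rceil$ hubs. One group has at most $4n$ pairs $(h,t)$ with $0\le t<2s$. Define

$$L[i,(h,t)]=X^t[i,h],\qquad U[(h,t),j]=X^t[h,j].$$

Let $\Phi[(h,t),(h',t')]$ be $g(t+t')$ if $h=h'$, and $+\infty$ otherwise. The contribution of the group to equation 5 is the product $L\Phi U$, which costs $O(M(n))$.

We build $U$ by doubling. Its rows with $r\le t<2r$ are its rows with $t<r$ multiplied by $X^r$, for $r=1,2,4,\dots,s$. Multiplying $k\le n$ rows by an $n\times n$ matrix costs $O((n/k)^2M(k))$, which is $O((k/n)^\delta M(n))$ by regularity. The number of rows doubles each time and ends at most at $4n$, so the total cost is $O(M(n))$. We build $L$ symmetrically.

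There are $O(\log^2 n)$ groups over all $s$. We store only the squares of $X$, the paths for one value of $s$, and the matrices for one group. •

## Minimum Energy Structures

We now solve a batch, treating multiple loops and interior loops separately.

**Lemma 4.** The values $F$ of a batch of size $m$ can be computed in time $O(M(m)\log^2 m)$.

Proof: Make three copies $(v,0)$, $(v,1)$, $(v,2)$ of each vertex $v$ of $\Gamma$, and order the copies by $v$. A step keeps the second coordinate $k$, and a jump changes it to $\min(k+1,2)$. Paths from $i$ to $j$ with at least two jumps correspond to paths from $(i,0)$ to $(j,2)$.

Let $S$ be the matrix of the steps of this graph. Let $R$ be the matrix of shortest paths that use only jumps, including empty paths; it takes $O(\log m)$ squarings. A path with $u$ steps is a run of jumps followed by $u$ repetitions of a step and a run of jumps, where runs may be empty. So $R(SR)^u$ gives the least weights of paths with $u$ steps, and $F[i,j]$ is an entry of $R\,g(SR)$. The matrix $SR$ is strictly upper triangular of order $6m$, so theorem 1 applies. •

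**Lemma 5.** The values $E_\rho$ of a batch of size $m$ can be computed in time $O(M(m)\log m)$.

Proof: If $\Gamma$ has a step from $I$ to $J$, then $I\cup J$ is an interval and $\Gamma$ contains all its steps. In this case call every jump of $\Gamma$ *usable*. Otherwise call only its jumps from $I$ to $J$ usable. In both cases, the one-jump paths from $i\in I$ to $j\in J$ correspond exactly to the usable jumps $(i',j')$ with $i\le i'$ and $j'\le j$.

Let $D[i',d']=C[i'+1,i'+d']+\beta(i'+1,i'+d')$ if the jump $(i',i'+d')$ is usable, and let it be $+\infty$ otherwise. Write $d=j-i$ and $\Lambda(t)=\{x:(x,t-x)\in\rho\}$. Then

$$E_\rho[i,j]=\min_{d'}\Big(w(d+1,d'-1)+\min_{x\in\Lambda(d-d')}D[i+x,d']\Big).\tag{6}$$

All relevant $d$ and $d'$ lie in one interval of length $O(m)$, so $t=d-d'$ is $O(m)$.

The region is defined by bounds on $x$, $t-x$ and $2x-t$. Hence $\Lambda(t)$ is an interval of integers. Each of its ends has the form $\lambda t+\kappa$, where $\lambda\in\{0,\frac12,1\}$ and $(\lambda,\kappa)$ comes from a set of constant size. (Rounding depends only on the parity of $t$.)

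A *window of type* $(\lambda,\kappa,k)$ consists of the $2^k$ consecutive integers beginning at $\lambda t+\kappa$. A nonempty $\Lambda(t)$ is the union of two windows, one flush with each end, whose length is the largest power of two not exceeding $|\Lambda(t)|$. Select the types of these two windows for $t$. Over all $t$, only $O(\log m)$ types are selected.

Fix a type, and let $W[i',d']=\min_{0\le x<2^k}D[i'+x,d']$. These tables can be built for all $k$ by doubling, in time $O(m^2\log m)$. Define

$$Y[r,d']=W[r-\lambda d'+\kappa,\,d'],$$

taking $+\infty$ when the first index is not an integer in the range of the table. Let $V[d',d]=w(d+1,d'-1)$ if the type is selected for $d-d'$, and $+\infty$ otherwise. Then $(YV)[i+\lambda d,\,d]$ is exactly the contribution of this type to equation 6. The index $r=i+\lambda d$ takes $O(m)$ values, so each type costs $O(M(m))$. •

The next lemma shows that matrix products cannot be avoided when $e_0$ and $a$ may depend on position.

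**Lemma 6.** The product of two finite $m\times m$ matrices $X$ and $Y$ can be read from the table $C$ of an instance with $n=6m$ and linear $g$.

Proof: For $1\le i,j,k\le m$, set

$$e_0(2i,\,2m+2k-1)=X[i,k],\qquad e_0(2m+2k,\,4m+2j-1)=Y[k,j],\qquad a(2i-1,\,4m+2j)=0.$$

Make all other values of $e_0$, $e_1$ and $a$ infinite, and let $c=0$. Give $g$ the value $0$ at $0$ and a very large slope. An optimal loop closed by $(2i-1,4m+2j)$ then has no unpaired base. It must consist of one hairpin of each kind, with the same $k$. So $C[2i-1,4m+2j]=(XY)[i,j]$. •

Saha and Ye [14, Theorem 1.3], improving on Alman and Vassilevska Williams [2], multiply $m\times m$ matrices with integer entries of size $m^{O(1)}$ deterministically in time $m^{2.9963432}\log^{O(1)}m$. We use this result for the last bound below.

**Theorem 2.** For arbitrary $g$, and interior loop energies as in equation 3, recurrence 1 can be solved deterministically in time $O(M(n)\log^2 n)$. In particular, it can be solved in time $O(n^3\log^2 n)$ and space $O(n^2\log n)$ for real energies. It can be solved in time $O(n^{2.9964})$ if all finite energy terms are integers of absolute value $n^{O(1)}$.

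Proof: Combine lemmas 1, 4 and 5. The schoolbook product gives the bounds for real energies.

In the integer case, every finite number that occurs is a sum of $O(n)$ energy terms. Within a product of order $m$ we replace $+\infty$ by a sufficiently large integer. To obtain witnesses, we scale both factors by $m+1$ and add $k$ to column $k$ of the left factor. We use the algorithm of [14] when $m\ge\sqrt n$, so that the entries are polynomial in $m$, and the schoolbook product otherwise. This gives the regular bound $M(m)=O(m^{2.99635}+n^{1/4}m^{5/2})$, and the claim follows. •

An optimal structure can be traced back by storing the witnesses. This increases the space by only a polylogarithmic factor.

## The Partition Function

Now replace each energy by its Boltzmann factor, denoted by the same letter. Replace $+\infty$ by $0$, sums by products, and minima by sums. Recurrence 1 generates each structure exactly once, so it yields the partition function $Z$. In this section matrix products are ordinary products, and $\mathbf 1$ is the identity matrix.

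When subtraction is available, a single source can do the work of all the hubs. The next lemma uses a Krylov basis, as is done for matrix polynomials over fields [6, 8]. Here the steps make that basis triangular, so no division is needed.

**Lemma 7.** Over any commutative ring, a batch of size $m$ can be solved with $O(m^3)$ ring operations and $O(m^2)$ space. It can also be solved with $O(\log m)$ matrix products of order $O(m)$ and $O(m^2\log m)$ further operations.

Proof: Renumber the vertices of $\Gamma$ as $0,\dots,2m-1$. Let $A$ be the matrix of its jumps and $S$ the matrix of its steps.

Suppose first that $\Gamma$ has a step from $I$ to $J$. Then $S$ has ones on the superdiagonal and zeros elsewhere. Put $R=(\mathbf 1-A)^{-1}$ and $X=SR$. As in lemma 4, the sum over all paths is $\sum_u g(u)RX^u$.

The matrix $X$ is strictly upper triangular with ones on its superdiagonal. Let $K$ be the matrix whose row $t$ is row $0$ of $X^t$, for $0\le t<2m$. Then $K$ is upper triangular with ones on its diagonal. Since $X^{2m}=0$, we also have $KX=SK$. Therefore

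$$\sum_u g(u)RX^u=RK^{-1}\Big(\sum_u g(u)S^u\Big)K.\tag{7}$$

The matrix in parentheses has entry $g(j-i)$ at $(i,j)$ for $j\ge i$, and zeros below the diagonal.

Computing $K$ row by row, and the two inverses by substitution, takes $O(m^3)$ operations. Alternatively, $O(\log m)$ products suffice. We obtain $K$ by doubling, and we invert by the identity $(\mathbf 1-Y)^{-1}=\prod_k(\mathbf 1+Y^{2^k})$, which holds for nilpotent $Y$.

Equation 7 includes paths with fewer than two jumps. To remove them, adjoin an element $z$ with $z^2=0$ and repeat the computation with $zA$ in place of $A$. The coefficients of $1$ and $z$ are the unwanted contributions, and we subtract both.

If $\Gamma$ has no step from $I$ to $J$, insert an artificial one from the last vertex of $I$ to the first vertex of $J$. Solve this graph, and subtract the solution for the graph in which that step is the only arc from $I$ to $J$. This is correct because every path from $I$ to $J$ uses exactly one such arc.

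For interior loops, follow lemma 5 with windows that are unbounded on the right, so that $W$ holds suffix sums. Each $\Lambda(t)$ is the difference of two such windows, and we put the signs into $V$. There are now only $O(1)$ types, each costing one product. •

**Theorem 3.** For arbitrary $g$, and interior loop factors of the multiplicative form of equation 3, the partition function can be computed exactly over any commutative ring with $O(n^3)$ operations and $O(n^2)$ space. If matrices over the ring can be multiplied with $O(n^\tau)$ operations, where $\tau>2$, then $O(n^\tau\log n)$ operations suffice.

Proof: Combine lemmas 1 and 7. •

Subtraction can cause cancellation in floating point arithmetic. Random hubs avoid it, and they also remove the need for divide and conquer.

Let $0<\varepsilon<1/2$ and $\ell=\ln(n/\varepsilon^2)$. For each power of two $s\le n$, *mark* each step *at scale $s$* independently with probability $\min(1,\ell/s)$. A multiple loop with $u$ steps, where $s\le u<2s$, is *caught* if one of its steps is marked at scale $s$. A multiple loop with no steps is always caught. Let $Z'$ be the sum of the Boltzmann factors of the structures all of whose multiple loops are caught.

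**Lemma 8.** $Z'$ can be computed with an expected $O(n^3\ell\log n)$ additions and multiplications.

Proof: We run recurrence 1 with $F$ restricted to caught loops. Let $A$ be the matrix of jump weights. Fix a scale $s$ and a step $(h-1,h)$ marked at that scale. Let $g_s$ agree with $g$ on $[s,2s)$ and vanish elsewhere. For $0\le t<2s$ we keep two vectors:

(1) $L_t[i]$ is the total weight of the paths from $i$ to $h-1$ with exactly $t$ steps, none marked at scale $s$.

(2) $N_t[j]$ is the sum, over paths from $h$ to $j$, of the weight times $g_s(t+u')$, where $u'$ is the number of steps of the path.

Thus $L_t[h-1]$ is $1$ for $t=0$ and $0$ otherwise, and $N_t[h]=g_s(t)$. Put $L_{-1}=N_{2s}=0$. Let $\chi(i)$ be $0$ if the step $(i,i+1)$ is marked at scale $s$, and $1$ otherwise. For $i<h-1$ and $j>h$,

$$L_t[i]=\chi(i)L_{t-1}[i+1]+\sum_{i<k<h}A[i,k]L_t[k],\qquad N_t[j]=N_{t+1}[j-1]+\sum_{h\le k<j}N_t[k]A[k,j].\tag{8}$$

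The caught paths from $i$ to $j$ that have scale $s$ and first marked step $(h-1,h)$ contribute $\sum_tL_t[i]N_{t+1}[j]$. Summing over $s$ and $h$ counts each caught path with a step exactly once. Paths without steps contribute $g(0)R[i,j]$, where $R[i,i]=1$ and $R[i,j]=\sum_kA[i,k]R[k,j]$ for $i<j$. To require two jumps, split every entry into three parts, for zero, one, and at least two jumps.

Each of these entries belongs to an interval of vertices and uses only jumps inside that interval. We may therefore evaluate them, together with $C$, in order of increasing interval length. Each triple $(s,h,t)$ costs $O(n^2)$ operations in all. The expected number of triples is at most $\sum_s(n\ell/s)\,2s=O(n\ell\log n)$.

For interior loops we use the sum form of equation 6. Keep a balanced tree of partial sums for each column of $D$. Each inner sum then takes $O(\log n)$ additions, for a total of $O(n^3\log n)$. •

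**Theorem 4.** In the model of theorem 3 with nonnegative real Boltzmann factors, an expected $O(n^3\log n\log(n/\varepsilon))$ additions and multiplications of nonnegative numbers produce $Z'\le Z$ such that $Z'\ge(1-\varepsilon)Z$ with probability at least $1-\varepsilon$.

Proof: A given loop escapes being caught with probability at most $e^{-\ell}$. A structure has fewer than $n$ loops, so it is omitted from $Z'$ with probability at most $\varepsilon^2$. The expectation of $Z-Z'$ is therefore at most $\varepsilon^2Z$. Apply Markov's inequality and lemma 8. •

The same dynamic program, run with minima and sums, finds the minimum energy with probability at least $1-\varepsilon^2$.

## Penalties That Also Count Branches

We return to minimum energies and $(\min,+)$ products, and replace $g(u)$ in equation 2 by an arbitrary function $g(u,b)$. Lemmas 1 and 5 are unaffected.

**Lemma 9.** With a penalty $g(u,b)$, the values $F$ of a batch of size $m$ can be computed in time $O(mM(m)\log m)$.

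Proof: A path has *profile* $(t,b)$ if it has $t$ arcs, of which $b$ are jumps. Put $\gamma(t,b)=g(t-b,b)$ for $2\le b\le t<2m$, and $+\infty$ otherwise. Let $S$ and $A$ be the matrices of steps and jumps of $\Gamma$. Let $P_{t,b}$ be the matrix of least weights of paths with profile $(t,b)$. Then

$$P_{t,b}=\min(P_{t-1,b}S,\ P_{t-1,b-1}A)=\min(SP_{t-1,b},\ AP_{t-1,b-1}).\tag{9}$$

Now call a path optimal if it is lightest among those with the same ends and profile. Require an $s$-hub set to serve every profile with at least $s-1$ arcs. Lemma 2 remains true if we fix one optimal path for each $h$, each $j$ and each profile $(s,b)$, because the exchange in its proof then preserves the profile. There are $O(m^3)$ fixed paths, so the greedy choice again gives $|H_s|=O((m/s)\log m)$.

Fix $s$ and $H=H_s$. We compute the rows $P_{t,b}[H,\cdot]$ and columns $P_{t,b}[\cdot,H]$ for $b\le t\le s$ by equation 9. For one $t$, the rows for all $b$ together form a matrix with $O(s|H|)=O(m\log m)$ rows, and likewise for columns. Each $t$ therefore costs $O(M(m)\log m)$. The witnesses give the fixed paths, and hence $H_{2s}$, in time $O(sm^2\log m)$.

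For $b\le t\le 2s$ and $h\in H$, let $N_{t,b}[h,j]$ be the minimum of the weight plus $\gamma(t+t',b+b')$, over paths from $h$ to $j$ whose profile $(t',b')$ has $t+t'\le 2s$. Put $N_{2s+1,b}=+\infty$. Then $N_{t,b}[h,h]=\gamma(t,b)$. Removing the last arc of a path shows that, for $j\ne h$,

$$N_{t,b}[h,j]=\min\big((N_{t+1,b}S)[h,j],\ (N_{t+1,b+1}A)[h,j]\big).\tag{10}$$

We evaluate this for decreasing $t$, again at a cost of $O(M(m)\log m)$ for each $t$.

As in theorem 1, $F$ is the entrywise minimum of the products $P_{t,b}[\cdot,H_s]\,N_{t,b}$ over all $s$ and all $b\le t<s$. Every term comes from a real path, and optimal paths with $s-1$ to $2s-2$ arcs are accounted for at scale $s$. For one $s$ and $t$, the minimum over $b$ is a single product with inner dimension $O(m\log m)$. The scales sum to $O(m)$, which gives the bound. •

The extra factor of $m$ has an explanation in terms of convolution.

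**Lemma 10.** Let $f_1$ and $f_2$ be finite sequences indexed by $0,\dots,m^2-1$, and let $f_3$ be a finite sequence indexed by $0,\dots,2m^2-2$. Then $\min_{k,l}(f_1[k]+f_2[l]+f_3[k+l])$ can be read from $C[1,n]$ in an instance with $n=6m$ and a penalty $g(u,b)$.

Proof: Let $(1,n)$ be the only pair that may close a multiple loop, with $a(1,n)=0$. Forbid interior loops, and let $c=0$. Renumber the vertices so that this loop is a path from $-3m+1$ to $3m-1$. Choose the hairpin energies so that only the following jumps inside it are finite, for $0\le x,y<m$:

(1) *left* jumps $(-3m+1+x,\,-2y)$, of weight $f_1[x+my]$;

(2) *short* jumps $(2t,\,2t+2)$ for $-m<t<m-1$, of weight $0$;

(3) *right* jumps $(2y,\,3m-1-x)$, of weight $f_2[x+my]$.

Then lower the weight of each jump by a very large constant for each step between $-2m$ and $2m$ that it spans. An optimal path takes none of these $4m$ steps, and all such paths receive the same total discount.

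Such a path consists of $x$ steps, a left jump to some $-2y$, then $y+y'$ short jumps, a right jump from $2y'$, and $x'$ steps. Every choice of $0\le x,y,x',y'<m$ occurs. The path has $u=x+x'$ and $b=y+y'+2$. Set $g(u,b)=f_3[u+m(b-2)]$, or $0$ if this index is out of range. Apart from the discount, the energy is then $f_1[k]+f_2[l]+f_3[k+l]$ with $k=x+my$ and $l=x'+my'$. •

The problem in lemma 10 includes testing whether the $(\min,+)$ convolution of two sequences of length $N=m^2$ lies above a third sequence. The standard reduction of convolution to matrix products [3] solves it in time $O(mM(m))$, which matches the next theorem up to a logarithm. A near-cubic algorithm for general $g(u,b)$ would solve it in time near $N^{3/2}$, far below any bound known to us.

**Theorem 5.** For an arbitrary penalty $g(u,b)$, and interior loop energies as in equation 3, recurrence 1 can be solved deterministically in time $O(nM(n)\log n)$. This is $O(n^4\log n)$ for real energies, and $O(n^{3.9964})$ if all finite energy terms are integers of absolute value $n^{O(1)}$.

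Proof: Combine lemmas 1, 5 and 9, with the bounds on $M$ from the proof of theorem 2. •
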